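# THE SHARP STEP SIZE BOUND FOR A REGULARIZED FORWARD-BACKWARD METHOD WITH DELAYS, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split feasibility problems lead to the search for a common zero of $F+B$ and $G$ in a Hilbert space, where $F$ is $\frac1{\alpha^2}$-inverse-strongly monotone and $B,G$ are maximal monotone. When a common zero exists, Yu, Lin and Chuang proved that a regularized iteration with a small step size converges strongly to the one of least norm, provided that the regularization parameters tend to zero and are not summable. We show that $F$ may be evaluated at outdated iterates. If the delays are bounded by $\tau$, or are independent and identically distributed with mean $\tau$, the conclusion holds (in mean square for random delays) for every step size
$$0<\rho<\frac{2}{\alpha^2(1+2\tau+\nu\tau^2)}.$$
Here $\nu=2$ in general, $\nu=1$ if $B$ or $G$ vanishes, and $\nu=0$ if both are subdifferentials. For independent delays with any prescribed distribution, none of the three bounds can be increased. If the mean is infinite, no step size works for all problems. Convergence is almost sure for regular parameters such as $n^{-q}$, $0<q\le1$. We give applications to split feasibility and convex minimization problems.

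2020 *Mathematics Subject Classification.* 47J25, 47H05, 47H09, 65K15.

*Key words and phrases.* Maximal monotone operator, Tikhonov regularization, forward-backward method, unbounded delays, split feasibility problem.

## 1. Introduction

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. Given $c>0$, a mapping $F:C\to H$ is $c$-inverse-strongly monotone ($c$-ism) if
$$\langle Fx-Fy,x-y\rangle\ge c\|Fx-Fy\|^2\qquad(x,y\in C).$$
The $1$-ism mappings are the firmly nonexpansive ones. For maximal monotone operators $B,G$ on $H$ and $\rho,r>0$, we write $J_\rho=(I+\rho B)^{-1}$ and $T_r=(I+rG)^{-1}$. We denote by $D(G)$ the domain of $G$, by $Fix(T)$ the fixed point set of a mapping $T$, and by $P_C$ the metric projection onto $C$.

In 2014, Yu, Lin and Chuang obtained the following result.

**Theorem 1.1** ([16, Theorem 3.1]). *Let $F:C\to H$ be $\frac1{\alpha^2}$-ism, let $B,G$ be maximal monotone with domains in $C$, and suppose that $\Omega=(F+B)^{-1}0\cap G^{-1}0\neq\emptyset$. Let $x_1\in C$ and*
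$$x_{n+1}=J_\rho(I-\rho(F+\beta_nI))T_rx_n,$$
*where $r>0$, $0<\rho<\frac2{\alpha^2+2}$, $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$. Then $x_n\to P_\Omega0$.*

Their motivation was the split feasibility problem of Censor and Elfving [6]:

(**SFP**) Find $\bar x\in C$ such that $A\bar x\in Q$,

where $A$ is a bounded linear operator and $Q$ is closed and convex. For this problem the iteration is a regularized form of Byrne's CQ algorithm [5], studied by Xu [15]. The larger range $\rho<2/\alpha^2$ is within reach of the theory of Halpern's iteration for averaged and strongly nonexpansive mappings [1, 13], and we do not regard it as new. Boţ, Csetnek and Meier [4] treat a closely related scheme for $\rho\le2/\alpha^2$, with parameters of bounded variation.

All these results need the value of $F$ at the current iterate. When $F$ is computed in parallel, or one summand at a time, only older values are available. Several authors have studied this situation.

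In 2014, Tseng and Yun [14] treated proximal gradient steps with delays at most $\tau$, under a step size restriction containing the factor $1+2\tau$. In 2016, Peng, Xu, Yan and Yin [11] proved almost sure weak convergence of a Krasnosel'skii–Mann iteration with bounded delays. Hannah and Yin [9] extended this to unbounded delays, either by adapting the step to the delay or under tail conditions stronger than a finite mean. For minimization in finite dimensions, Peng, Xu, Yan and Yin [12] used the mean delay in the smooth unconstrained case and the second moment in the proximal case. The papers [9, 11, 12] also allow coordinate updates, which we do not consider. Combettes and Eckstein [7] obtained strong convergence under bounded delays by a different, projective method.

Motivated by these works, we let $F=\frac1m\sum_{i=1}^mF_i$, where each $F_i$ is $\frac1{\alpha^2}$-ism, and we study the algorithm
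$$\begin{cases}x_1\in H,\qquad y_n=T_rx_n,\\[2pt] x_{n+1}=J_\rho\Big(y_n-\rho\Big(\dfrac1m\displaystyle\sum_{i=1}^mF_iy_{n-d_n^i}+\beta_ny_n\Big)\Big),\end{cases}\tag{1.1}$$
with $y_k=y_1$ for $k\le0$. The delays $d_n^i$ are random variables with values in $\{0,1,2,\dots\}$. Let $\mathcal A_n$ be the $\sigma$-field generated by all $d_k^i$ with $k<n$. We assume that there are a number $\tau\in[0,\infty)$ and a nonnegative integer-valued random variable $d$ satisfying one of the following conditions:

(D1) $\mathbb P(d_n^i=j\mid\mathcal A_n)=\mathbb P(d=j)$ for all $n,i,j$, and $\mathbb Ed=\tau$;

(D2) $\mathbb P(d_n^i\ge j\mid\mathcal A_n)\le\mathbb P(d\ge j)$ for all $n,i,j$, and $\mathbb Ed^2\le\tau^2$.

This setting has the following special cases.

(i) If $m=1$ and all delays vanish, then (1.1) is the iteration of Theorem 1.1.

(ii) Arbitrary delays bounded by $\tau$ satisfy (D2).

(iii) Independent identically distributed delays with mean $\tau$ satisfy (D1), even if their variance is infinite.

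We say that every pair $(B,G)$ is of *type* 2. It is of *type* 1 if $B=0$ or $G=0$. It is of *type* 0 if $B=\partial\varphi$ and $G=\partial\psi$ for proper lower semicontinuous convex functions $\varphi,\psi$.

In this paper, we extend Theorem 1.1 to (1.1), with convergence in mean square, for pairs of type $\nu$ and
$$\rho\alpha^2(1+2\tau+\nu\tau^2)<2.$$
No further condition on $\{\beta_n\}$ is needed. A mild regularity condition on $\{\beta_n\}$ gives almost sure convergence, which can fail without it. We then prove that, under (D1), the bound is sharp for each type and each distribution of $d$, and that a finite mean is necessary. Thus the critical step size depends on this distribution only through its mean. It is of order $\tau^{-1}$ for subdifferentials and of order $\tau^{-2}$ for general monotone operators. To our knowledge, neither these thresholds for monotone inclusions nor strong convergence under a first moment condition have been obtained before. We do not decide the case $\rho\alpha^2(1+2\tau+\nu\tau^2)=2$.

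## 2. Preliminaries

Standard facts on resolvents, proximal mappings and demiclosedness can be found in [2]. In this section, $F_1,\dots,F_m:C\to H$ are $\frac1{\alpha^2}$-ism, so that their mean $F$ is $\frac1{\alpha^2}$-ism too. The pair $(B,G)$ is of type $\nu$, $D(G)\subset C$, and $\Omega=(F+B)^{-1}0\cap G^{-1}0\ne\emptyset$. We put
$$\kappa=\rho\alpha^2,\qquad R=T_rJ_\rho,\qquad S_\gamma=R((1-\gamma)I-\rho F),\qquad S=S_0,$$
and we assume $\kappa<2$.

**Lemma 2.1.** (i) *For $v,v'\in H$,*
$$\|Rv-Rv'\|^2\le\|v-v'\|^2-\tfrac12\|(I-R)v-(I-R)v'\|^2.$$
*If $B=0$ or $G=0$, then $\frac12$ may be replaced by $1$.*

(ii) *If $0\le\gamma\le1-\kappa/2$, then $S_\gamma:C\to C$ is $(1-\gamma)$-Lipschitzian.*

(iii) *$Fix(S)=\Omega$. In particular, $\Omega$ is closed and convex.*

*Proof.* For (i), add the inequalities expressing that $J_\rho$ and $T_r$ are firmly nonexpansive, and use $\|a\|^2+\|b\|^2\ge\frac12\|a+b\|^2$. If one operator vanishes, $R$ itself is firmly nonexpansive.

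For (ii), put $a=\rho(Fx-Fy)$ and note that
$$\|(1-\gamma)(x-y)-a\|^2\le(1-\gamma)^2\|x-y\|^2-\Big(\frac{2(1-\gamma)}\kappa-1\Big)\|a\|^2.$$

Clearly $\Omega\subset Fix(S)$. Let $y=Sy$, $x=J_\rho(y-\rho Fy)$ and $q\in\Omega$. Since $y=T_rx$,
$$\|y-q\|^2+\|x-y\|^2\le\|x-q\|^2\le\|y-q\|^2.$$
Hence $x=y$, and so $y\in\Omega$. □

From now on, $p=P_\Omega0$.

**Lemma 2.2.** *For each $\varepsilon>0$ there is $K_\varepsilon$ such that*
$$\langle-p,y-p\rangle\le\varepsilon(1+\|y-p\|^2)+K_\varepsilon\|y-Sy\|^2\qquad(y\in C).$$

*Proof.* Otherwise, for each $k\in\mathbb N$, some $v_k\in C$ violates the inequality with $K_\varepsilon=k$. Then $\{v_k\}$ is bounded and $v_k-Sv_k\to0$. By demiclosedness, a weak cluster point $v$ lies in $\Omega$. It satisfies $\langle-p,v-p\rangle\ge\varepsilon$, which contradicts $p=P_\Omega0$. □

When $\nu=0$, we use the usual energy of alternating minimization (compare [3]):
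$$\Psi(x)=2\rho\varphi(x)+2r\psi(T_rx)+\|x-T_rx\|^2,\qquad \mathcal E(x)=\Psi(x)-\Psi(p)+2\rho\langle Fp,x-p\rangle.$$
When $\nu\ge1$, we put $\mathcal E=0$.

**Lemma 2.3.** *Let $s>0$ and $\theta=s/(1+\nu s)$. Let $x,f,f^*,z\in H$ satisfy $z=R(z-f^*)$, and put*
$$y=T_rx,\qquad x^+=J_\rho(y-f),\qquad y^+=T_rx^+,\qquad g=f-f^*.$$
*If $\nu=0$, assume that $\varphi(x)<\infty$.*

(i) *We have*
$$\|y^+-z\|^2+\theta\|y^+-y\|^2\le\|y-z\|^2-2\langle g,y-z\rangle+(1+s)\|g\|^2+\theta D,\tag{2.1}$$
*where $D=0$ if $\nu\ge1$, and $D=\Psi(x)-\Psi(x^+)+2\langle f^*,x-x^+\rangle$ if $\nu=0$.*

(ii) *We have $\mathcal E\ge0$. If $z=p$ and $f^*=\rho Fp$, then $\theta D$ in (2.1) may be replaced by $\theta\mathcal E(x)-(1+\theta)\mathcal E(x^+)$.*

*Proof.* Put $\Delta=y^+-y$. If $\nu\ge1$, Lemma 2.1(i) gives
$$\|y^+-z\|^2\le\|y-z-g\|^2-\tfrac1\nu\|\Delta+g\|^2.$$
Since $1/\theta=\nu+1/s$, the Cauchy–Schwarz inequality gives $\theta\|\Delta\|^2\le\frac1\nu\|\Delta+g\|^2+s\|g\|^2$. Both assertions follow.

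Let $\nu=0$, so that $\theta=s$. The point $x^+$ minimizes $2\rho\varphi+\|\cdot-y\|^2+2\langle f,\cdot\rangle$, and $y^+$ minimizes $2r\psi+\|\cdot-x^+\|^2$. By strong convexity,
$$2\rho\varphi(x^+)+\|x^+-y\|^2+\|x^+-x\|^2\le2\rho\varphi(x)+\|x-y\|^2+2\langle f,x-x^+\rangle,$$
$$2r\psi(y^+)+\|x^+-y^+\|^2+\|\Delta\|^2\le2r\psi(y)+\|x^+-y\|^2.$$
Adding these and using $2\langle g,x-x^+\rangle\le\|g\|^2+\|x-x^+\|^2$, we obtain
$$\|\Delta\|^2\le\|g\|^2+D.\tag{2.2}$$
Together with $\|y^+-z\|\le\|y-z-g\|$, this proves (i).

The functions $\tilde\varphi=\varphi-\varphi(p)+\langle Fp,\cdot-p\rangle$ and $\tilde\psi=\psi-\psi(p)$ are nonnegative, because $p\in\Omega$. Hence
$$\mathcal E(x)=2\rho\tilde\varphi(x)+2r\tilde\psi(T_rx)+\|x-T_rx\|^2\ge0.$$
In the situation of (ii), $D=\mathcal E(x)-\mathcal E(x^+)$, and $x^+$ is the proximal point of $\rho\tilde\varphi$ at $y-g$. Comparing the two minimizers with $p$, we get
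$$2\rho\tilde\varphi(x^+)+\|x^+-p\|^2\le\|y-g-p\|^2,$$
$$2r\tilde\psi(y^+)+\|x^+-y^+\|^2+\|y^+-p\|^2\le\|x^+-p\|^2.$$
So $\|y^+-p\|^2+\mathcal E(x^+)\le\|y-p-g\|^2$. Adding $\theta$ times (2.2) proves (ii). □

The next lemma refines the classical argument for the convergence of the regularization path [8].

**Lemma 2.4.** *Let $\{\gamma_n\}\subset(0,1-\kappa/2]$ be nonincreasing, with $\gamma_n\to0$ and $\sup_n(\gamma_{n+1}^{-1}-\gamma_n^{-1})<\infty$. Let $z_n$ be the fixed point of $S_{\gamma_n}$. Then $z_n\to p$, and the series*
$$\sum_n\frac{\|z_{n+1}-z_n\|^2}{\gamma_{n+1}},\qquad\sum_n\|F_iz_{n+1}-F_iz_n\|,\qquad\sum_n\|\gamma_{n+1}z_{n+1}-\gamma_nz_n\|$$
*converge.*

*Proof.* Let $z=S_\gamma z$ and $z'=S_{\gamma'}z'$, where $1>\gamma\ge\gamma'\ge0$. Put
$$a=\rho(Fz-Fz'),\qquad u=\gamma z-\gamma'z',\qquad b=\frac{\rho^2}m\sum_i\|F_iz-F_iz'\|^2.$$
Then $\|a\|^2\le b\le\kappa\langle a,z-z'\rangle$. By Lemma 2.1(i),
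$$4\langle a+u,z-z'\rangle\le\|a+u\|^2\le2b+2\|u\|^2.$$
Hence $(2/\kappa-1)b+2\langle u,z-z'\rangle-\|u\|^2\le0$. With $t=(1-\gamma)\|z\|^2$ and $t'=(1-\gamma')\|z'\|^2$, expansion gives
$$2\langle u,z-z'\rangle-\|u\|^2=(\gamma+\gamma'-\gamma\gamma')\|z-z'\|^2-(\gamma-\gamma')(t'-t).$$
Therefore
$$(2/\kappa-1)b+\gamma\|z-z'\|^2\le(\gamma-\gamma')(t'-t).\tag{2.3}$$

Let $t_n=(1-\gamma_n)\|z_n\|^2$. By (2.3), and since $z_n=z_k$ whenever $\gamma_n=\gamma_k$, we have $\|z_n-z_k\|^2\le t_k-t_n$ for $k\ge n$. Taking $\gamma'=0$ and $z'=p$, we also get $\|z_n-p\|^2\le\|p\|^2-t_n$. So $\{t_n\}$ converges and $\{z_n\}$ is a Cauchy sequence. Its limit is a fixed point of $S$ of norm at most $\|p\|$, and hence equals $p$.

The nonnegative sequences $\sigma_n=t_{n+1}-t_n$ and $\gamma_n-\gamma_{n+1}$ are summable. By (2.3),
$$\|z_{n+1}-z_n\|^2/\gamma_{n+1}\le(\gamma_{n+1}^{-1}-\gamma_n^{-1})\sigma_n.$$
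Also by (2.3), both $\|F_iz_{n+1}-F_iz_n\|$ and $\gamma_n\|z_{n+1}-z_n\|$ are at most a constant times $\sqrt{(\gamma_n-\gamma_{n+1})\sigma_n}$. The three series therefore converge. □

We turn to the delays. Put $\pi_j=\mathbb P(d=j)$ under (D1), and $\pi_j=\mathbb P(d\ge j)$ under (D2). In both cases,
$$\mathbb P(d_n^i=j\mid\mathcal A_n)\le\pi_j,\qquad\mathbb P(d_n^i\ge j\mid\mathcal A_n)\le\mathbb P(d\ge j),\qquad\sum_j(1+j)\pi_j<\infty.\tag{2.4}$$
The vectors $x_n,y_n$ of (1.1) are $\mathcal A_n$-measurable and take finitely many values, so no question of integrability arises.

By a *weight* we mean a nondecreasing sequence $\{\Gamma_n\}_{n\in\mathbb Z}$ with $\Gamma_n=0$ for $n\le0$ and $\Gamma_n>0$ for $n\ge1$. Estimating a delay error by the intervening increments is a standard device [9, 11, 12, 14]. We need the following weighted form.

**Lemma 2.5.** *Assume (D1) or (D2), fix $i$, and write $d_n=d_n^i$. Let $\{\Gamma_n\}$ be a weight and let $\eta\ge1$. Let $a_n,w_n$ be $\mathcal A_n$-measurable random vectors taking finitely many values, with $a_k=a_1$ and $w_k=w_1$ for $k\le0$. Put*
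$$E_n=\{\Gamma_n\le\eta\Gamma_{n-d_n}\},\qquad e_n=\mathbf 1_{E_n}a_{n-d_n},$$
$$X^2=\sum_{n=1}^N\Gamma_n\mathbb E\|e_n\|^2,\qquad Y^2=\sum_{n=1}^N\Gamma_n\mathbb E\|w_{n+1}-w_n\|^2.$$
*Then*
$$\sum_{n=1}^N\Gamma_n\mathbb E\big(\|e_n\|\,\|w_n-w_{n-d_n}\|\big)\le\eta\tau XY.$$

*Proof.* Put $\delta_k=\|w_{k+1}-w_k\|^2$ and $Z_n=\mathbf 1_{E_n}\sum_{j=1}^{d_n}\delta_{n-j}$. Then
$$\|e_n\|\,\|w_n-w_{n-d_n}\|\le\|e_n\|\sqrt{d_nZ_n},\qquad\Gamma_nZ_n\le\eta\sum_{j\ge1}\mathbf 1_{\{d_n\ge j\}}\Gamma_{n-j}\delta_{n-j}.\tag{2.5}$$
Note that $\delta_{n-j}$ is $\mathcal A_n$-measurable for $j\ge1$.

Assume (D2). Since $t\mapsto t\mathbf 1_{\{t\ge j\}}$ is nondecreasing, (2.5) gives
$$\sum_{n=1}^N\Gamma_n\mathbb E(d_nZ_n)\le\eta Y^2\sum_{j\ge1}\mathbb E(d\,\mathbf 1_{\{d\ge j\}})\le\eta\tau^2Y^2.$$
The assertion follows from the Cauchy–Schwarz inequality.

Assume (D1). Now (2.5) gives $\sum_{n=1}^N\Gamma_n\mathbb EZ_n\le\eta\tau Y^2$. For $1\le k\le N$, let $j_k$ be the largest $j$ with $k+j\le N$ and $\Gamma_{k+j}\le\eta\Gamma_k$. Conditioning on $d\le j_k$ cannot increase the mean of $d$, so $\sum_{j\le j_k}j\pi_j\le\tau\sum_{j\le j_k}\pi_j$. Grouping the terms according to $k=n-d_n$, we obtain
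$$\sum_{n=1}^N\Gamma_n\mathbb E(d_n\|e_n\|^2)=\sum_{k=1}^N\mathbb E\|a_k\|^2\sum_{j=0}^{j_k}\Gamma_{k+j}\,j\pi_j\le\eta\tau\sum_{k=1}^N\mathbb E\|a_k\|^2\sum_{j=0}^{j_k}\Gamma_k\pi_j\le\eta\tau X^2.$$
The Cauchy–Schwarz inequality again gives the assertion. □

The last lemma shows that the delays excluded by $E_n$ are negligible.

**Lemma 2.6.** *Let $\{\Gamma_n\}$ be a weight with $\Gamma_n\to\infty$ and $\Gamma_{n+1}/\Gamma_n\to1$. Let $\eta>1$, and let $\omega_n$ be the sum of $\pi_j$ over all $j$ with $\Gamma_n>\eta\Gamma_{n-j}$. Then $\sum_{n=1}^N\Gamma_n\omega_n=o(\Gamma_N)$.*

*Proof.* Put $b_{j,N}=\Gamma_N^{-1}\sum_{n=1}^N\Gamma_n\mathbf 1_{\{\Gamma_n>\eta\Gamma_{n-j}\}}$. For fixed $j$, only finitely many $n$ contribute, so $b_{j,N}\to0$. Moreover,
$$b_{j,N}\le\frac{\eta}{(\eta-1)\Gamma_N}\sum_{n=1}^N(\Gamma_n-\Gamma_{n-j})\le\frac{\eta j}{\eta-1}.$$
By (2.4) and dominated convergence, $\sum_j\pi_jb_{j,N}\to0$. □

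## 3. Main results

We begin with the convergence theorem.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\alpha,r>0$. Let $F_1,\dots,F_m:C\to H$ be $\frac1{\alpha^2}$-ism, and put $F=\frac1m\sum_iF_i$. Let $(B,G)$ be a pair of maximal monotone operators of type $\nu\in\{0,1,2\}$ with $D(G)\subset C$. Suppose that $\Omega=(F+B)^{-1}0\cap G^{-1}0\ne\emptyset$. Let $\{x_n\}$ be given by (1.1), with delays satisfying (D1) or (D2). Assume that:*

(i) $0<\rho<\dfrac2{\alpha^2(1+2\tau+\nu\tau^2)}$;

(ii) $\beta_n\ge0$, $\beta_n\to0$ *and* $\sum_n\beta_n=\infty$.

*Then $\mathbb E\|x_n-P_\Omega0\|^2\to0$. In particular, $x_n\to P_\Omega0$ strongly if the delays are deterministic. Assume in addition that:*

(iii) *$\{\beta_n\}$ is positive and nonincreasing, and $\sup_n(\beta_{n+1}^{-1}-\beta_n^{-1})<\infty$.*

*Then $\|x_n-P_\Omega0\|\to0$ almost surely.*

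*Proof.* We keep the notation of Section 2 and put
$$\gamma_n=\rho\beta_n,\qquad\Delta_n=y_{n+1}-y_n,\qquad f_n=\frac\rho m\sum_iF_iy_{n-d_n^i}+\gamma_ny_n.$$
Thus $x_{n+1}=J_\rho(y_n-f_n)$. If $\nu=0$, then $\varphi(x_n)<\infty$ for $n\ge2$. The letters $K$ and $K_\varepsilon$ denote constants, independent of $n$ and $N$, which may change from line to line.

*Step 1: a basic estimate.* With $\theta=s/(1+\nu s)$, we have
$$\inf_{s>0}\Big(1+s+\frac{\tau^2}\theta\Big)=1+2\tau+\nu\tau^2<\frac2\kappa.$$
So we can fix $s>0$ and $\eta>1$ such that $\lambda:=2/\kappa-\eta(1+s)>\eta^2\tau^2/\theta$. Then there is $c>0$ with
$$\lambda X^2-2\eta\tau XY+\theta Y^2\ge c(X^2+Y^2)\qquad(X,Y\in\mathbb R).\tag{3.1}$$

Let $\{\Gamma_n\}$ be a weight, and let $\{z_n\}\subset C$ be a deterministic sequence with $z_k=z_1$ for $k\le0$. Both will be specified below. Define
$$w_n=y_n-z_n,\qquad a_n^i=\rho(F_iy_n-F_iz_n),\qquad e_n^i=\mathbf 1_{\{\Gamma_n\le\eta\Gamma_{n-d_n^i}\}}\,a^i_{n-d_n^i},$$
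$$\bar e_n=\frac1m\sum_ie_n^i,\qquad u_n=\frac1m\sum_i\|e_n^i\|^2,\qquad q_n=\frac1m\sum_i\|e_n^i\|\,\|w_n-w_{n-d_n^i}\|.$$
Inverse-strong monotonicity gives $\|a_n^i\|\le\kappa\|w_n\|$ and $\langle e_n^i,w_{n-d_n^i}\rangle\ge\|e_n^i\|^2/\kappa$. Hence $\langle\bar e_n,w_n\rangle\ge u_n/\kappa-q_n$. Also $\|\bar e_n+k\|^2\le\eta u_n+\frac\eta{\eta-1}\|k\|^2$ for every $k\in H$. Thus, for $g=\bar e_n+k$,
$$-2\langle g,w_n\rangle+(1+s)\|g\|^2\le2q_n-\lambda u_n-2\langle k,w_n\rangle+K\|k\|^2.\tag{3.2}$$

Put
$$X_N^2=\sum_{n=1}^N\Gamma_n\mathbb Eu_n,\qquad Y_N^2=\sum_{n=1}^N\Gamma_n\mathbb E\|\Delta_n\|^2.$$
We apply Lemma 2.5 for each $i$ and average. Since $w_{n+1}-w_n=\Delta_n-(z_{n+1}-z_n)$, this gives
$$\sum_{n=1}^N\Gamma_n\mathbb Eq_n\le\eta\tau X_N\Big(Y_N+\Big(\sum_{n=1}^N\Gamma_n\|z_{n+1}-z_n\|^2\Big)^{1/2}\Big).\tag{3.3}$$

*Step 2: convergence in mean square.* Take $z_n=p$, and $\Gamma_n=\prod_{k=1}^n(1+\gamma_k)$ for $n\ge1$. By (ii), Lemma 2.6 applies to this weight. Put
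$$v_n=\mathbb E\|w_n\|^2,\qquad M_n=\max_{k\le n}v_k,\qquad h_n=\frac1m\sum_i\big(a^i_{n-d_n^i}-e_n^i\big).$$
Conditioning on $\mathcal A_n$ and using (2.4), we get
$$\mathbb E\big(\|h_n\|^2+\|h_n\|\,\|w_n\|\big)\le(\kappa^2+\kappa)\omega_nM_n.\tag{3.4}$$

We have $f_n-\rho Fp=\bar e_n+h_n+\gamma_ny_n$. Apply Lemma 2.3(ii), then (3.2) with $k=h_n+\gamma_ny_n$, and then (3.4). For $n\ge2$ we obtain
$$\begin{aligned}v_{n+1}+(1+\theta)\mathbb E\mathcal E(x_{n+1})\le{}&(1-2\gamma_n)v_n+\theta\,\mathbb E\mathcal E(x_n)+\mathbb E\big(2q_n-\lambda u_n-\theta\|\Delta_n\|^2\big)\\&+2\gamma_n\mathbb E\langle-p,w_n\rangle+K\gamma_n^2(1+v_n)+K\omega_nM_n.\end{aligned}\tag{3.5}$$

To estimate $\langle-p,w_n\rangle$, choose $\ell$ with $m\mathbb P(d>\ell)\le\frac12$. On the event $\{\max_id_n^i\le\ell\}$,
$$\|y_n-Sy_n\|\le\|\Delta_n\|+\|f_n-\rho Fy_n\|\le\|\Delta_n\|+\kappa\sum_{j=1}^\ell\|\Delta_{n-j}\|+\gamma_n\|y_n\|.$$
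This event has conditional probability at least $\frac12$ given $\mathcal A_n$, and the left side is $\mathcal A_n$-measurable. Hence
$$\mathbb E\|y_n-Sy_n\|^2\le K\sum_{j=0}^\ell\mathbb E\|\Delta_{n-j}\|^2+K\gamma_n^2(1+v_n).\tag{3.6}$$

Fix $\varepsilon\in(0,\frac13)$ and put $V_n=v_n+(1+\theta)\mathbb E\mathcal E(x_n)$. By (3.5), (3.6), Lemma 2.2 and $\gamma_n\to0$, for all large $n$,
$$\begin{aligned}V_{n+1}\le{}&(1-\gamma_n)V_n+3\varepsilon\gamma_n+K\omega_nM_n\\&+\mathbb E\big(2q_n-\lambda u_n-\theta\|\Delta_n\|^2\big)+K_\varepsilon\gamma_n\sum_{j=0}^\ell\mathbb E\|\Delta_{n-j}\|^2.\end{aligned}\tag{3.7}$$
Choose $n_0\ge\ell+2$ such that, for $n\ge n_0$, inequality (3.7) holds and
$$\gamma_n\le1,\qquad\Gamma_n\le2\Gamma_{n-\ell},\qquad2(\ell+1)K_\varepsilon\gamma_n\le c.$$
For these $n$ we also have $\Gamma_n(1-\gamma_n)\le\Gamma_{n-1}$ and $\Gamma_n\gamma_n\le2(\Gamma_n-\Gamma_{n-1})$.

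Multiply (3.7) by $\Gamma_n$ and sum from $n_0$ to $N$. By (3.3) and (3.1), the second line of (3.7) contributes at most
$$K_\varepsilon+2\eta\tau X_NY_N-\lambda X_N^2-\theta Y_N^2+cY_N^2\le K_\varepsilon,$$
where the constant accounts for the indices below $n_0$. Therefore
$$\Gamma_Nv_{N+1}\le K_\varepsilon+6\varepsilon\Gamma_N+KM_N\sum_{n=1}^N\Gamma_n\omega_n.$$
By Lemma 2.6,
$$v_{N+1}\le6\varepsilon+o(1)(1+M_N).$$
This shows first that $\{M_N\}$ is bounded, and then that $\limsup_Nv_N\le6\varepsilon$. Hence $v_n\to0$.

Finally,
$$\|x_{n+1}-p\|\le\|y_n-p\|+\frac\kappa m\sum_i\|y_{n-d_n^i}-p\|+\gamma_n\|y_n\|.\tag{3.8}$$
By dominated convergence, $\mathbb E\|y_{n-d_n^i}-p\|^2\le\sum_j\pi_jv_{n-j}\to0$. So $\mathbb E\|x_n-p\|^2\to0$.

*Step 3: almost sure convergence.* Assume (iii), and take $\Gamma_n=1$ for $n\ge1$. Let $z_n$ be the fixed point of $S_{\gamma_n}$ if $\gamma_n\le1-\kappa/2$, and let $z_n=p$ for the finitely many other $n\geq 1$. By Step 2 and Lemma 2.4, $\mathbb E\|w_n\|^2\to0$.

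Put $f_n^*=\rho Fz_n+\gamma_nz_n$. Then $z_n=R(z_n-f_n^*)$ for large $n$, and $f_n-f_n^*=\bar e_n+h_n+\gamma_nw_n$, where now
$$h_n=\frac1m\sum_i\Big(\mathbf 1_{\{d_n^i\ge n\}}a_1^i+\rho\big(F_iz_{n-d_n^i}-F_iz_n\big)\Big).$$
The vectors $h_n$ are uniformly bounded. By (2.4),
$$\mathbb E(\|h_n\|\mid\mathcal A_n)\le K\mathbb P(d\ge n)+\frac\rho m\sum_i\sum_{j\ge1}\mathbb P(d\ge j)\|F_iz_{n-j+1}-F_iz_{n-j}\|.$$
The right side is deterministic. It is summable in $n$, by $\mathbb Ed<\infty$ and Lemma 2.4. Consequently $\sum_n\mathbb E\xi_n<\infty$, where
$$\xi_n=\|h_n\|^2+\|h_n\|\,\|w_n\|+\|z_{n+1}-z_n\|^2/\gamma_{n+1}.$$

Put $W_n=(1-\gamma_n)\|w_n\|^2$. Young's inequality gives
$$W_{n+1}\le\|y_{n+1}-z_n\|^2+\|z_{n+1}-z_n\|^2/\gamma_{n+1}.$$
By Lemma 2.3(i) and (3.2) with $k=h_n+\gamma_nw_n$, there is $n_1\ge2$ such that, for $n\ge n_1$, we have $W_n\ge0$ and
$$W_{n+1}\le W_n+2q_n-\lambda u_n-\theta\|\Delta_n\|^2+K\xi_n+\theta D_n.\tag{3.9}$$
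Here $D_n=0$ if $\nu\ge1$. If $\nu=0$, summation by parts gives
$$\sum_{n=n_1}^ND_n=\Psi(x_{n_1})+2\langle f_{n_1}^*,x_{n_1}\rangle-\Psi(x_{N+1})-2\langle f_N^*,x_{N+1}\rangle+2\sum_{n=n_1+1}^N\langle f_n^*-f_{n-1}^*,x_n\rangle.$$
The expectation of this sum is bounded above uniformly in $N$. Indeed, $\Psi$ has a continuous affine minorant because $\mathcal E\ge0$, we have $\sup_n\mathbb E\|x_n\|<\infty$ by Step 2, and $\sum_n\|f_n^*-f_{n-1}^*\|<\infty$ by Lemma 2.4.

Now sum (3.9) and take expectations. Since $\sum_n\|z_{n+1}-z_n\|^2<\infty$, (3.3) and (3.1) yield
$$c(X_N^2+Y_N^2)\le K(1+X_N).$$
So $X_N$ and $Y_N$ are bounded, and $\sum_n\mathbb Eq_n<\infty$ by (3.3).

Using $\|y_{n+1}-z_n\|\le\|w_n-(f_n-f_n^*)\|$ in place of Lemma 2.3(i), the derivation of (3.9) also gives, for large $n$,
$$W_{n+1}\le W_n+2q_n+K\xi_n.$$
As $\sum_n(q_n+\xi_n)<\infty$ almost surely, $\{W_n\}$ converges almost surely. Its limit is $0$, because $\mathbb EW_n\to0$. Thus $y_n\to p$ almost surely.

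Since $\sum_n\mathbb P(d\ge n/2)<\infty$, the Borel–Cantelli lemma shows that $n-d_n^i\to\infty$ almost surely. Now (3.8) gives $x_n\to p$ almost surely. □

The next theorem shows that the bound (i) cannot be increased, even for linear problems in the plane.

**Theorem 3.2.** *Let $\alpha,\rho,r>0$, $\nu\in\{0,1,2\}$ and $m=1$. Let the delays be independent copies of a nonnegative integer-valued random variable $d$ with mean $\tau\in[0,\infty]$. Suppose that*
$$\tau=\infty\qquad\text{or}\qquad\rho\alpha^2(1+2\tau+\nu\tau^2)>2.$$
*Then there are a linear $\frac1{\alpha^2}$-ism mapping $F$ on $\mathbb R^2$, a pair $(B,G)$ of linear maximal monotone operators of type $\nu$, and $\beta^*>0$ such that*
$$\sup_n\mathbb E\|x_n\|=\infty$$
*for every $x_1\ne0$ and every sequence $\{\beta_n\}\subset[0,\beta^*]$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and put $\kappa=\rho\alpha^2$. We let $\rho F$ be multiplication by a number $a\neq0$ with $\operatorname{Re}(1/a)\ge1/\kappa$; then $F$ is $\frac1{\alpha^2}$-ism. We let $B$ and $G$ be multiplications by purely imaginary numbers, so that $T_rJ_\rho$ is multiplication by some $\zeta$ with $0<|\zeta|\le1$. For $|z|<1$, define
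$$P(z)=\mathbb Ez^d,\qquad Q(z)=\sum_{n\ge1}\mathbb P(d\ge n)z^n=\frac{z(1-P(z))}{1-z},\qquad\chi(z)=1-\zeta z(1-aP(z)).$$
We claim that the data and a point $z_0$ can be chosen so that
$$|z_0|<1,\qquad\chi(z_0)=0,\qquad1-\zeta aQ(z_0)\ne0.\tag{3.10}$$

*Case 1: $\tau<\infty$.* Let $t>0$ be small. Let $\nu$ of the two operators $\rho B,rG$ be multiplication by $\mathrm i\tau t$, and let the others vanish. Then $(B,G)$ is of type $\nu$, and $\zeta=(1+\mathrm i\tau t)^{-\nu}$. The equation $\chi(z)=0$ holds when $a$ equals
$$a(z)=\frac{1-(\zeta z)^{-1}}{P(z)}.$$
At $z=e^{\mathrm i(1+\nu\tau)t}$ we have, as $t\to0$,
$$1-(\zeta z)^{-1}=\mathrm it\Big(1+\frac{\mathrm i(\nu\tau^2-1)t}2+O(t^2)\Big),\qquad P(z)=1+\mathrm i\tau(1+\nu\tau)t+o(t).$$
Hence $a(z)\to0$ and
$$\operatorname{Re}\frac1{a(z)}\longrightarrow\tau(1+\nu\tau)-\frac{\nu\tau^2-1}2=\frac{1+2\tau+\nu\tau^2}2>\frac1\kappa.$$
Fix $t$ so that $\operatorname{Re}(1/a(z))>1/\kappa$ and $\tau|a(z)|<1$. By continuity, both inequalities hold at some $z_0$ with $|z_0|<1$. Take $a=a(z_0)$. Since $|Q|\le\tau$, (3.10) holds.

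*Case 2: $\tau=\infty$.* Take $B=G=0$, so that $\zeta=1$, and put
$$q(z)=Q(z)-\frac z{1-z}=-\frac{zP(z)}{1-z}.$$
Suppose that $\operatorname{Re}q<1/\kappa$ on the unit disc. Then $h=1/\kappa-\operatorname{Re}q$ is positive and harmonic. By Herglotz's theorem, it is the Poisson integral of a positive measure. The mass of this measure at $1$ is $\lim_{x\uparrow1}\frac{1-x}{1+x}h(x)=\frac12$. So $h(x)\ge\frac{1+x}{2(1-x)}$ for $0<x<1$, which means that $Q(x)\le1/\kappa-\frac12$. This is impossible, since $Q(x)\uparrow\tau=\infty$.

Hence $\operatorname{Re}q(z_0)\ge1/\kappa$ for some $z_0$ in the disc, and $z_0\ne0$ because $q(0)=0$. With $a=1/q(z_0)$, we get $\chi(z_0)=0$ and $1-aQ(z_0)=-az_0/(1-z_0)\ne0$. This proves the claim.

Now put $\mu_n=\mathbb Ey_n$ and $\gamma_n=\rho\beta_n$. Then $\mu_1\ne0$, and independence gives
$$\mu_{n+1}=\zeta\Big((1-\gamma_n)\mu_n-a\sum_{j=0}^{n-1}\mathbb P(d=j)\mu_{n-j}-a\mathbb P(d\ge n)\mu_1\Big).$$
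Suppose that $\{\mu_n\}$ is bounded. Then $U(z)=\sum_{n\ge1}\mu_nz^{n-1}$ satisfies
$$\chi(z)U(z)=\mu_1(1-\zeta aQ(z))-\zeta\sum_{n\ge1}\gamma_n\mu_nz^n\qquad(|z|<1).\tag{3.11}$$
Since $\chi(0)=1$, we can choose $\sigma\in(|z_0|,1)$ with $c=\min_{|z|=\sigma}|\chi(z)|>0$. Put $L=(\sum_n|\mu_n|^2\sigma^{2n-2})^{1/2}$. Parseval's identity on the circle $|z|=\sigma$ gives
$$cL\le K|\mu_1|+\rho\beta^*L,$$
where $K=\max_{|z|=\sigma}|1-\zeta aQ(z)|$. So $L\le2K|\mu_1|/c$ whenever $\rho\beta^*\le c/2$. Evaluating (3.11) at $z_0$, we then obtain
$$|1-\zeta aQ(z_0)|\le\frac{2K\rho\beta^*}{c}\Big(1-\frac{|z_0|^2}{\sigma^2}\Big)^{-1/2}.$$
By (3.10), this is false for a sufficiently small $\beta^*$, which depends neither on $x_1$ nor on $\{\beta_n\}$. For this $\beta^*$, the sequence $\{\mu_n\}$ is unbounded. Since $|\mu_n|\le\mathbb E\|x_n\|$, the theorem follows. □

**Remark 3.3.** Condition (iii) holds for $\beta_n=bn^{-q}$ with $b>0$ and $0<q\le1$. It cannot simply be omitted from the almost sure assertion.

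To see this, let $H=\mathbb R$, $m=1$, $B=G=0$ and $Fx=\alpha^2(x-1)$. Let the delays be independent copies of a variable $d$ with finite mean and $\mathbb P(d=j)>0$ for all $j$. Let $\rho$ satisfy (i), and put $w_n=x_n-1$.

For $l\in\mathbb N$, fix an integer $L\ge3l/\kappa$. An *$l$-cycle* consists of one step, with index $n$ say, at which $\rho\beta_n=1/l$, followed by $L$ steps without regularization. If the first step has delay $0$, then
$$w_{n+1}=(1-\kappa-1/l)w_n-1/l.$$
So $|w_k|\ge1/(3l)$ for some $k\in\{n,n+1\}$. If the next $L$ steps all evaluate $F$ at $x_k$, then $|x_{n+1+L}-x_{n+1}|=L\kappa|w_k|\ge1$.

Given the past, this pattern of delays has probability at least $(\min_{j\le L}\mathbb P(d=j))^{L+1}>0$. For $l=1,2,\dots$, use at least $l$ consecutive $l$-cycles, and enough of them that the pattern occurs with probability at least $1-2^{-l}$. Then (ii) holds. By the Borel–Cantelli lemma, $\{x_n\}$ is almost surely not a Cauchy sequence.

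Next, let $A_i:H\to H_i$ be bounded linear operators into real Hilbert spaces, and let $U_i:H_i\to H_i$ be firmly nonexpansive, for $1\le i\le m$. Fix $\alpha>0$ with $\alpha\ge\max_i\|A_i\|$. For $m=1$, the following is the generalized split feasibility problem of [16]:

(**GSFP**) Find $\bar x\in B^{-1}0\cap G^{-1}0$ such that $A_i\bar x\in Fix(U_i)$ for $1\le i\le m$.

**Theorem 3.4.** *Let $(B,G)$ be of type $\nu$, and suppose that (**GSFP**) has a solution. Define $\{x_n\}$ by (1.1) with $F_i=A_i^*(I-U_i)A_i$. Assume (D1) or (D2), and conditions (i) and (ii) of Theorem 3.1. Then $\{x_n\}$ converges in mean square to the solution of least norm. Under (iii), it also converges almost surely.*

*Proof.* Since $I-U_i$ is firmly nonexpansive,
$$\langle F_ix-F_iy,x-y\rangle\ge\|(I-U_i)A_ix-(I-U_i)A_iy\|^2\ge\alpha^{-2}\|F_ix-F_iy\|^2.$$
Every solution $q$ of (**GSFP**) belongs to $\Omega$. Conversely, let $x\in\Omega$. Since $-Fx\in Bx$ and $0\in Bq$,
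$$0\ge\langle Fx,x-q\rangle\ge\frac1m\sum_i\|(I-U_i)A_ix\|^2.$$
So $A_ix\in Fix(U_i)$ for all $i$, whence $Fx=0$ and $0\in Bx$. Thus $\Omega$ is the solution set, and Theorem 3.1 applies with $C=H$. □

## 4. Application

Let $C_1,C_2\subset H$ and $Q_i\subset H_i$ be nonempty, closed and convex, and let $A_i$ and $\alpha$ be as above. Our first problem is the following:

(**MSFP**) Find $\bar x\in C_1\cap C_2$ such that $A_i\bar x\in Q_i$ for $1\le i\le m$.

**Theorem 4.1.** *Suppose that (**MSFP**) has a solution. Let $x_1\in H$, $y_n=P_{C_2}x_n$, $y_k=y_1$ for $k\le 0$, and*
$$x_{n+1}=P_{C_1}\Big((1-\rho\beta_n)y_n-\frac\rho m\sum_{i=1}^mA_i^*(I-P_{Q_i})A_iy_{n-d_n^i}\Big).\tag{4.1}$$
*Assume (D1) or (D2), condition (ii) of Theorem 3.1, and $0<\rho<\frac2{\alpha^2(1+2\tau)}$. Then $\{x_n\}$ converges in mean square to the solution of least norm. Under (iii), it also converges almost surely.*

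*Proof.* In Theorem 3.4, take $U_i=P_{Q_i}$, and let $B,G$ be the subdifferentials of the indicator functions of $C_1,C_2$. This pair is of type $0$. □

Delays may also be introduced on purpose. If $d_n^i$ is the remainder of $n-i$ modulo $m$, then each step of (4.1) after the first computes only one new summand.

**Theorem 4.2.** *Suppose that (**MSFP**) has a solution, and use these cyclic delays in (4.1). If $0<\rho<\frac2{\alpha^2(2m-1)}$ and condition (ii) of Theorem 3.1 holds, then $\{x_n\}$ converges strongly to the solution of least norm.*

*Proof.* The delays are deterministic and satisfy (D2) with $\tau=m-1$. Apply Theorem 4.1. □

Finally, let $\varphi$ be proper, lower semicontinuous and convex on $H$, and let $g_1,\dots,g_m:H\to\mathbb R$ be convex with $\alpha^2$-Lipschitzian gradients. Consider the problem:

(**MP**) Minimize $\varphi+\frac1m\sum_ig_i$ over $H$.

**Theorem 4.3.** *Suppose that (**MP**) has a solution. Let $x_k=x_1\in H$ for $k\le0$, and*
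$$x_{n+1}=\operatorname{prox}_{\rho\varphi}\Big((1-\rho\beta_n)x_n-\frac\rho m\sum_{i=1}^m\nabla g_i(x_{n-d_n^i})\Big).$$
*Assume (D1) or (D2), condition (ii) of Theorem 3.1, and $0<\rho<\frac2{\alpha^2(1+2\tau)}$. Then $\{x_n\}$ converges in mean square to the minimizer of least norm. Under (iii), it also converges almost surely.*

*Proof.* By the Baillon–Haddad theorem [2], each $\nabla g_i$ is $\frac1{\alpha^2}$-ism. Apply Theorem 3.1 with $C=H$, $F_i=\nabla g_i$, $B=\partial\varphi$, $G=0$ and $\nu=0$. □

**Remark 4.4.** (i) Theorems 3.1 and 3.4 contain Theorems 3.1 and 3.3 of [16] as the case $m=1$, $\tau=0$.

(ii) The examples of Theorem 3.2 are instances of (**GSFP**), with $A_1=\alpha I$ and $U_1=I-\alpha^{-2}F$. So the bound in Theorem 3.4 is sharp under (D1) as well.

(iii) In Theorems 4.1–4.3 the mappings $F_i$ are gradients. We do not claim that the step size bounds are optimal for this smaller class.
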